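\documentclass[twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dmax}{\Delta_{\max}}
\newcommand{\DP}{\Delta_{\mathrm P}}
\newcommand{\DW}{\Delta_{\mathrm W}}
\newcommand{\DB}{\Delta_{\mathrm B}}

\begin{document}

\title{Worst-Latitude Age of Information in Large Sparse Walker-Delta Constellations: A Poisson Lower Bound and the Gain from Dithering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Formulas for the Age of Information (AoI) in low Earth orbit networks are often derived for Poisson satellites, whereas deployed satellites follow Walker patterns. We compare the two at the worst latitude of a service band. We treat an energy-harvesting source that probes before transmitting, and an ideal source limited only by coverage. All results are asymptotic: the footprint radius $\varphi$ tends to zero, and a non-polar shell has $n$ satellites with $\varphi^{-3/2}\ll n\ll\varphi^{-2}$. We prove that no Walker-delta pattern has a smaller worst-latitude AoI than the Poisson model with the same pass rate. The cause is a set of latitudes at which the descending satellites duplicate the ascending ones. We then displace each orbital plane by $O(n^{-1/3})$ radians. This dither reduces the worst-latitude age-violation probability of every Walker-delta pattern to at most its square. It also lowers the worst-latitude AoI by at least one third, provided the longest coverage gap is, with some link margin, of the order of the mean time between passes. No equidistributed pattern can go below $2/3$ of the Poisson value. For the ideal source, both constants $1$ and $2/3$ are attained. For $K$ equally loaded shells with distinct inclinations and independent phases, and $n$ in a narrower range, the constants become $2K/(K+1)$ and $2K/(2K+1)$.
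\end{abstract}

\section{Introduction}

Low Earth orbit (LEO) satellites can collect data from sensors that no terrestrial network reaches. Such a sensor often lives on harvested energy and sees a satellite only occasionally. The quality of its service is measured by the Age of Information (AoI), the time since the newest delivered sample was taken. In a sparse constellation, the AoI is governed by how the satellite passes are spread over time.

Zhao, Pappas, Jin, and Yang \cite{zhao} computed the time-average AoI of an energy-harvesting source that probes for a satellite before each transmission. Their satellites form a Poisson point process, so the wait for a pass is exponential. Real constellations are highly regular, and the standard design is the Walker-delta pattern \cite{walker}. Periodic passes give half the AoI of Poisson passes of the same rate. One would therefore expect the Poisson formula to be pessimistic, by up to a factor of two, for a well-designed Walker constellation.

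An operator, however, has to serve a whole band of latitudes with one pattern. This raises two questions. How much of the factor of two can a Walker pattern guarantee throughout a band? Can another pattern do better? For large sparse non-polar constellations, we show that Walker patterns guarantee none of it. We also show that a vanishing perturbation recovers, for an ideal source, all that any equidistributed pattern can.

\subsection{Related Work}

The on--off model of AoI under Poisson satellites is due to Lu \emph{et al.} \cite{lu}. Energy harvesting and probing were added in \cite{zhao}, whose source model we adopt. Gabr and Kishk \cite{gabr} studied how the mean peak AoI varies between users in a stochastic-geometry model.

Choi and Baccelli \cite{cb1,cb2} described one or several Walker shells as a linear flow on a torus and derived instantaneous coverage statistics. Rombouts, Famaey, and Sanchez-Vital \cite{rombouts} expressed the gap and waiting-time distributions of a given shell as torus integrals. Xue, Liu, and Kuang \cite{waft} expanded additive observables, such as interference, in Fourier series on the dual lattice of the pattern. These are the closest works, and we use their torus and dual-lattice descriptions. They evaluate a given constellation, whereas our bounds range over all patterns.

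In astrodynamics, the lattice structure of Walker patterns is well known \cite{avendano}, and there are efficient methods for computing revisit times \cite{ulybyshev,crisp}. It is also classical that the offset between ascending and descending tracks varies with latitude and affects coverage \cite{king,razoumny}. A recent numerical optimization of a revisit objective for 24 satellites converged to a Walker pattern \cite{kacker}. We know of no earlier proof that Walker-delta patterns lose a constant factor in AoI to nearby patterns.

Our tools for finding lattice points near a curve are standard \cite{huxley,stein}. The idea that the void probabilities of several lattices can multiply appears in work on the Lorentz gas \cite{ms}.

\subsection{Contributions}

The results hold for non-polar shells in the large-constellation limit of Section~\ref{sec:model}. Unless noted, the constellation is sparse.
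\begin{itemize}
\item We prove that every Walker-delta constellation has a worst-latitude AoI at least equal to the Poisson value, in every band however narrow (Theorem~\ref{th:walker}). The bound for the ideal source applies to every update policy.
\item We give an explicit dither that does not depend on the source, the footprint, the altitude, or the band. It reduces the worst age-violation probability to at most its square. Under a bounded-revisit condition, it removes at least one third of the worst-latitude AoI (Theorem~\ref{th:dither}).
\item We prove a lower bound for all equidistributed patterns. For the ideal source, we obtain the exact asymptotic optimum over Walker patterns and over equidistributed patterns (Theorem~\ref{th:opt}).
\item Outside the sparse regime, we find the asymptotically smallest Walker-delta shell that covers a band continuously (Corollary~\ref{cor:cover}).
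\end{itemize}

\section{System Model}\label{sec:model}

This section specifies the constellation, the two sources, and the metric.

\subsection{Network Configuration}

Let $\T=(\R/2\pi\Z)^2$, with area normalized so that $|\T|=1$. The constellation has $K\ge1$ shells of circular orbits. Shell $j$ has inclination $\iota_j\in(0,\pi)$ and a \emph{pattern} $X_j\subset\T$ of $n_j$ points. At time $t$, satellite $x\in X_j$ has node longitude and argument of latitude
\[
(\Omega,u)=z_j+x+tv_j .
\]
Here $\Omega$ is measured from the meridian of the source, $z_j$ is the phase of the shell, and $v_j\ne0$ collects the nodal and orbital rates relative to the rotating Earth. A satellite \emph{covers} the source when their Earth-centered angle is at most the footprint radius $\varphi_j$. We drop the index $j$ when discussing one shell.

A \emph{Walker pattern} (always Walker-delta) with $n$ satellites, $P$ planes, and phasing $F$ is
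\[
\Lambda=\Big\{\Big(\frac{2\pi p}{P},\frac{2\pi(Pl+Fp)}{n}\Big):0\le p<P,\ 0\le l<\frac nP\Big\}.
\]
These are exactly the finite subgroups of $\T$. We also regard $\Lambda$ as a lattice in $\R^2$. Its dual
$\Lambda^\perp=\{k\in\Z^2:k\cdot x\in2\pi\Z\text{ for all }x\in\Lambda\}$
has index $n$ in $\Z^2$. Let $m(\Lambda)$ be the length of the shortest nonzero vector in $\Lambda^\perp$.

The source lies at a latitude $\beta$ in a fixed compact interval $J$ of positive length. Let $\beta_0$ be the point of $J$ nearest the equator. We assume the following throughout.
\begin{itemize}
\item[(A1)] The parameters $K,\iota_j,v_j$ are fixed, $\iota_j\neq\pi/2$, the numbers $\sin\iota_j$ are distinct, and $|\sin\beta|<\sin\iota_j$ on $J$.
\item[(A2)] The phases $z_j$ are independent and uniform on $\T$.
\item[(A3)] Each $\varphi_j$ is a fixed multiple of a parameter $\varphi\to0$. Each $n_j$ is within a constant factor of $n=n_1$, and
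\[
n\varphi^2=O(1),\qquad n\varphi^{2-\gamma}\to\infty,
\]
where $\gamma=1/2$ if $K=1$ and $\gamma=1/(16K^2)$ if $K\ge2$.
\end{itemize}
For one shell, (A2) amounts to choosing the time and the longitude at random. The patterns may depend arbitrarily on $\varphi$.

The constellation is \emph{sparse} if $n\varphi^2\to0$. It is \emph{balanced} if each pattern is equidistributed, meaning that $n_j^{-1}\sum_{x\in X_j}e^{ik\cdot x}\to0$ for every fixed $k\in\Z^2\setminus\{0\}$. The time between passes has the scale
\[
t_0=\frac1{n\varphi},\qquad\text{and}\qquad\varphi=O(t_0).
\]

\subsection{Packet Transmissions}

The \emph{probing source} is that of \cite{zhao}. Energy units arrive as a Poisson process of rate $\xi$ into a buffer of size $B\ge N+1$. Attempts occur as an independent Poisson process of rate $\mu$. An attempt that finds at least $N+1$ units spends one on a probe. If any satellite covers the source at that moment, $N$ more units are spent and a fresh update is delivered. We keep $N$, $B$, $\xi\varphi$, and $\mu\varphi$ fixed, so that the behavior of the source during one pass does not change in the limit. \emph{We consider this source only in sparse constellations.}

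The \emph{ideal source} delivers a fresh update at every covered instant. Its AoI is a lower bound for every policy, with any energy supply and any knowledge of the orbits. For both sources we omit the constant propagation delay.

\subsection{Performance Metric}

A run of $B$ arrivals without an attempt fills the buffer from any level. The system therefore has a stationary version, in which the buffer level is a function of the phases and of the past arrivals and attempts. In this version, the age-violation probability is
\[
\Psi(\beta,t)=\Pr\{\text{no delivery in }(0,t]\}.
\]
The time-average AoI and its worst-latitude value are
\[
\bar\Delta(\beta)=\int_0^\infty\Psi(\beta,t)\,dt,\qquad \Dmax=\sup_{\beta\in J}\bar\Delta(\beta).
\]
By the ergodic theorem, $\bar\Delta(\beta)$ is the expectation of the long-run average age. It equals that average almost surely when the $2K$ components of the $v_j$ are rationally independent.

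All limits are taken as $\varphi\to0$. Error terms are uniform over $\beta\in J$ and $0<t\le Lt_0$, for every fixed $L$. Positive constants $c,C$ do not depend on $\varphi$, and $C_L$ may depend on $L$.

\section{Analysis of AoI in Walker Constellations}

We first describe the on--off geometry and then separate it from the energy buffer. The main theorems and some special cases follow.

\subsection{Geometry of the On--Off Service Periods}

A satellite of a given shell can be overhead in two ways, ascending or descending. Put
\[
u_\beta=\arcsin\frac{\sin\beta}{\sin\iota},\qquad \alpha_\beta=\arctan(\cos\iota\tan u_\beta).
\]
The two overhead positions are $x^+=(-\alpha_\beta,u_\beta)$ and $x^-=(\alpha_\beta-\pi,\pi-u_\beta)$. They differ by
\begin{equation}\label{eq:w}
w(\beta)=x^--x^+=(2\alpha_\beta-\pi,\ \pi-2u_\beta).
\end{equation}
Let $W(\beta)\subset\T$ be the set of positions that cover the source. Define
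\begin{align*}
\|(y_1,y_2)\|_\beta^2&=y_1^2\cos^2\beta+2y_1y_2\cos\iota+y_2^2,\\
E_j&=\{y\in\R^2:\|y\|_{\beta_0}\le\varphi_j\}.
\end{align*}
The first lemma says that the ascending and descending parts of $W(\beta)$ are, to first order, translates of the same ellipse.

\begin{lemma}\label{lem:geo}
For each $\eta\in(0,1/2)$ there is an interval $I_\eta\subset J$ of positive length such that, for small $\varphi$ and every shell,
\begin{align}
W(\beta)&\supset\{x^+,x^-\}+(1-\eta)E,&&\beta\in J,\label{eq:inner}\\
W(\beta)&\subset\{x^+,x^-\}+(1+\eta)E,&&\beta\in I_\eta.\label{eq:outer}
\end{align}
\end{lemma}
\begin{IEEEproof}
The sub-satellite point $r(\Omega,u)$ is the rotation of $(\cos u,\sin u\cos\iota,\sin u\sin\iota)$ by $\Omega$ about the polar axis. It equals the position of the source only at $x^\pm$. At both points,
$|\partial_\Omega r|^2=\cos^2\beta$, $\partial_\Omega r\cdot\partial_ur=\cos\iota$, and $|\partial_ur|^2=1$.
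The determinant $\sin^2\iota-\sin^2\beta$ of this form is bounded below on $J$. Hence the angle between the source and $r(x^\pm+y)$ is $(1+O(|y|))\|y\|_\beta$, uniformly on $J$. Away from $x^\pm$ the angle is bounded below by compactness. Finally, $\|y\|_\beta\le\|y\|_{\beta_0}$ on $J$, and the ratio of these norms tends to one as $\beta\to\beta_0$.
\end{IEEEproof}

Write $d_j=(\sin^2\iota_j-\sin^2\beta_0)^{1/2}$, and let $\omega_j=\|v_j\|_{\beta_0}$ be the ground speed. Then $|E_j|=\varphi_j^2/(4\pi d_j)$. To first order, the pass rate and the longest pass duration at $\beta_0$ are
\begin{equation}\label{eq:rate}
\lambda_j=\frac{n_j\varphi_j\omega_j}{\pi^2d_j},\qquad T_j=\frac{2\varphi_j}{\omega_j}.
\end{equation}
The rate $\lambda_j$ agrees to first order with $\lambda_{\mathrm{os}}$ of \cite{zhao} at the local density of $n_j/(2\pi^2d_j)$ satellites per steradian.

For a set of times $S\subset[0,Lt_0]$ and a scale $0<a\le2$, define
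\begin{align*}
U_j(S,a)&=\textstyle\bigcup_{s\in S}(aE_j-sv_j),\\
f_j(z;S,a)&=\mathbb I\{(z+X_j)\cap U_j(S,a)=\emptyset\},\\
V_j(S,a)&=\textstyle\int_\T f_j(z;S,a)\,dz,\\
M_j(S,a)&=n_j|U_j(S,a)|.
\end{align*}
Thus $V_j(S,a)$ is the probability that no satellite lies in a given translate of $aE_j$ at any time in $S$. The union bound gives $V_j\ge(1-M_j)_+$.

For a Walker pattern we also have
\begin{equation}\label{eq:collapse}
V_j(S,a)\ge1-C_L\,m(\Lambda_j)\,t_0 .
\end{equation}
Indeed, let $k$ be a shortest nonzero dual vector. If $f_j(z;S,a)=0$, then $k\cdot z$ is within $C_L|k|t_0$ of $2\pi\Z$, and $k\cdot z$ is uniform modulo $2\pi$.

\begin{lemma}\label{lem:mirror}
For each interval $I\subset J$ of positive length there are $m_\varphi=o(1/t_0)$ and $\delta_\varphi=o(\varphi)$ with the following property. For small $\varphi$, every Walker constellation has a latitude $\beta^*\in I$ at which each shell is either
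\begin{itemize}
\item \emph{collapsed}: $m(\Lambda_j)\le m_\varphi$, or
\item \emph{mirrored}: $\operatorname{dist}(w_j(\beta^*),\Lambda_j)\le\delta_\varphi$.
\end{itemize}
For $K=1$ one can take $m_\varphi=C$ and $\delta_\varphi=Cn^{-2/3}$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:mirror}.
\end{IEEEproof}

We call $\beta^*$ a \emph{mirror latitude}. By \eqref{eq:collapse}, a collapsed shell is almost never seen on the time scale $t_0$. In a mirrored shell, each descending satellite in view has an ascending twin at nearly the same distance. To see this, take $I=I_\eta$ and subtract from the descending satellite the point of $\Lambda$ nearest $w(\beta^*)$. An error of size $o(\varphi)$ lies in $\eta E$, so for all $z$ and $s$,
\begin{multline}\label{eq:twin}
(z+\Lambda+sv)\cap W(\beta^*)\ne\emptyset\\
\Longrightarrow\ (z+\Lambda+sv)\cap\big(x^++(1+2\eta)E\big)\ne\emptyset .
\end{multline}
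Half of the passes at $\beta^*$ therefore add almost no coverage.

\subsection{Decoupling the Energy Dynamics}

The buffer level is correlated with the satellite positions, as \cite{zhao} emphasizes. Until its next delivery, however, the source behaves exactly as if it were never covered.

Let $\Pi$ be the set of probe times of a stationary source that is never covered and is driven by the same arrivals and attempts. This set is independent of the phases. For the probing source, put $S_t=\Pi\cap(0,t]$ and
\[
g(\ell)=\Pr\{S_\ell\ne\emptyset\},\qquad q_j=\int_0^1g\big(T_j\sqrt{1-y^2}\big)\,dy .
\]
The constant $q_j>0$ is the probability that an isolated pass is used. For the ideal source, put $S_t=(0,t]$ and $g=q_j=1$. In both cases define
\begin{equation}\label{eq:V}
\nu_j=q_j\lambda_j,\qquad V(t)=\E\prod_{j=1}^KV_j(S_t,1).
\end{equation}
The function $V$ is, to first order, the age-violation probability at $\beta_0$ when only ascending passes can be used.

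\begin{lemma}\label{lem:source}
For either source, any patterns, and $a\in[1/2,2]$:
\begin{itemize}
\item[(a)] $\Psi(\beta,t)=\Pr\{\text{no time in $S_t$ is covered}\}+o(1)$.
\item[(b)] $\E|V_j(S_t,a)-V_j(S_t,1)|\le C_L|a-1|$, and the same holds for $M_j$.
\item[(c)] $V_j(S_t,1)$ and $M_j(S_t,1)$ have variance $o(1)$.
\item[(d)] $\E M_j(S_t,1)\le\nu_j(t+T_j)/2$.
\item[(e)] $V$ is convex and nonincreasing on $(0,\infty)$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:source}.
\end{IEEEproof}

\subsection{Time-Average AoI of Walker Patterns}

Our benchmark is the Poisson value
\begin{equation}\label{eq:DP}
\DP=\frac1{\nu_1+\dots+\nu_K},
\end{equation}
the AoI obtained when the used passes form a Poisson process of rate $\sum_j\nu_j$.

\begin{remark}
For one shell, \eqref{eq:DP} is the leading term of \cite[Theorem~1]{zhao} in the sparse limit. In the notation of that paper, the mean waiting times from the off state solve
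$(\mathbf Q_0-\lambda_{\mathrm{os}}(\mathbf I-\mathbf A))\mathbf u=-\mathbf 1-\lambda_{\mathrm{os}}\mathbf b$.
Measure time in pass durations, so that $\lambda_{\mathrm{os}}\to0$. The vector $\lambda_{\mathrm{os}}\mathbf u$ is bounded, because each pass is used with probability bounded below. Its limit points lie in the kernel of $\mathbf Q_0$ and are therefore constant vectors. Multiplying the equation by the stationary law $\boldsymbol\pi$ of $\mathbf Q_0$, and using $1-\boldsymbol\pi\mathbf A\mathbf 1\to q$, shows that the constant is $1/q$.
\end{remark}

Our bounds are expressed through
\begin{align}
\DW&=\int_0^\infty\prod_{j}\Big(1-\frac{\nu_jt}2\Big)_+dt\ \ge\ \DP,\label{eq:DW}\\
\DB&=\int_0^\infty\prod_{j}\Big(1-\frac{\nu_jt}2\Big)_+^2dt\ \ge\ \frac23\DP.\label{eq:DB}
\end{align}
Both inequalities follow from $\prod_j(1-y_j)_+\ge(1-\sum_jy_j)_+$ for $y_j\ge0$. Both are equalities when $K=1$. All three quantities are of order $t_0$.

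\begin{theorem}\label{th:walker}
Assume (A1)--(A3), and sparsity if the source is the probing source. Every Walker constellation satisfies
\begin{equation}\label{eq:supPsi}
\sup_{\beta\in J}\Psi(\beta,t)=V(t)+o(1).
\end{equation}
Every sparse Walker constellation satisfies
\begin{equation}\label{eq:barrier}
\Dmax\ge(1-o(1))\,\DW\ge(1-o(1))\,\DP .
\end{equation}
\end{theorem}
\begin{IEEEproof}
Fix $L$ and $\eta$, and condition on $S_t=S$. The shells are then independent. By \eqref{eq:inner}, at any latitude of $J$, shell $j$ misses all times in $S$ with probability at most $V_j(S,1-\eta)$. Lemma~\ref{lem:source}(a) and (b) give
\[
\Psi(\beta,t)\le V(t)+C_L\eta+o(1).
\]

Now take a mirror latitude $\beta^*\in I_\eta$. A mirrored shell misses $S$ with probability at least $V_j(S,1+2\eta)$, by \eqref{eq:twin}. A collapsed shell misses $S$ with probability $1-o(1)$, by \eqref{eq:outer} and \eqref{eq:collapse}. Hence
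\[
\Psi(\beta^*,t)\ge V(t)-C_L\eta-o(1).
\]
As $\eta$ is arbitrary, this proves \eqref{eq:supPsi}. Since $\beta^*$ does not depend on $t$, it also gives
\begin{equation}\label{eq:trunc}
\Dmax\ge\int_0^{Lt_0}V(t)\,dt-o(t_0).
\end{equation}

In a sparse constellation, $\nu_jT_j=O(n\varphi^2)\to0$. Lemma~\ref{lem:source}(c) and (d) then give
\[
V(t)\ge\E\prod_j\big(1-M_j(S_t,1)\big)_+\ge\prod_j\Big(1-\frac{\nu_jt}2\Big)_+-o(1).
\]
Choosing $L$ with $Lt_0\ge2/\nu_1$ in \eqref{eq:trunc} proves \eqref{eq:barrier}.
\end{IEEEproof}

For one shell, regular spacing can gain at most a factor of two, and mirroring takes that factor back.

\subsection{Dithered Patterns and the Optimal AoI}

Mirroring requires the offset between the ascending and descending satellites to stay the same at all times. We make this offset vary. For a Walker pattern $\Lambda$, define the \emph{dithered pattern}
\begin{equation}\label{eq:dither}
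\widetilde\Lambda=\{x+\varepsilon h(x):x\in\Lambda\},\qquad \varepsilon=n^{-1/3},
\end{equation}
where $h(\Omega,u)=(\cos\Omega,\sin\Omega)$.

The plane with nominal node $\Omega$ has its node moved by $\varepsilon\cos\Omega$ and its satellites advanced by $\varepsilon\sin\Omega$. This is a one-time change of orbital slots. It preserves the altitude, the inclination, the number of planes, and the spacing within each plane. A tilde marks quantities of the constellation in which every shell is dithered.

To pass from probabilities to means, we need to control long outages. A Walker constellation has \emph{bounded revisit} if there are constants $H$ and $\theta\in(0,1)$ for which the following holds for all small $\varphi$. Some shell, used alone with footprint radius $\theta\varphi_j$, covers the source at least once in $[0,Ht_0]$, for every phase and every $\beta\in J$.

\begin{theorem}\label{th:dither}
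Assume (A1)--(A3), and sparsity if the source is the probing source. Every Walker constellation satisfies
\begin{equation}\label{eq:square}
\sup_{\beta\in J}\widetilde\Psi(\beta,t)\le\Big(\sup_{\beta\in J}\Psi(\beta,t)\Big)^2+o(1).
\end{equation}
If it has bounded revisit, then
\begin{align}
\Dmax&=\int_0^\infty V\,dt+o(t_0),\label{eq:meanW}\\
\widetilde\Delta_{\max}&\le\int_0^\infty V^2dt+o(t_0)\le\frac23\Dmax+o(t_0).\label{eq:meanD}
\end{align}
If it is also sparse, then $\widetilde\Delta_{\max}\le(2/3+o(1))\Dmax$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:dither}.
\end{IEEEproof}

The next theorem limits what any balanced design can achieve. It assumes no lattice or plane structure.

\begin{theorem}\label{th:opt}
Assume (A1)--(A3) and sparsity.
\begin{itemize}
\item[(a)] For either source, every balanced constellation satisfies $\Dmax\ge(1-o(1))\DB$.
\item[(b)] Given the sizes $n_j$, there is a Walker constellation with bounded revisit and $(1+o(1))n_j$ satellites in shell $j$ for which the ideal source has
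\[
\Dmax=(1+o(1))\DW,\quad\widetilde\Delta_{\max}=(1+o(1))\DB .
\]
This constellation and its dithered version are balanced.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:opt}.
\end{IEEEproof}

For the ideal source, $\DW$ is therefore the asymptotic optimum over Walker constellations, and $\DB$ is the asymptotic optimum over balanced ones. The case $K=1$ shows that the factor $2/3$ in Theorem~\ref{th:dither} cannot be lowered. We now record three special cases.

\subsubsection{Equally Loaded Shells}
Evaluating \eqref{eq:DW} and \eqref{eq:DB} gives the following.

\begin{corollary}\label{cor:K}
If $\nu_1=\dots=\nu_K$, the bounds in Theorems~\ref{th:walker} and~\ref{th:opt} are
\[
\DW=\frac{2K}{K+1}\,\DP,\qquad\DB=\frac{2K}{2K+1}\,\DP .
\]
\end{corollary}

\subsubsection{Extent of the Poorly Served Latitudes}
For the ideal source, the worst case is not confined to a vanishing set of users.

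\begin{corollary}\label{cor:many}
Assume (A1)--(A3), one Walker shell with bounded revisit, and the ideal source. For each $\zeta>0$, the measure of the set $\{\beta\in J:\bar\Delta(\beta)\ge\Dmax-\zeta t_0\}$ stays bounded away from zero as $\varphi\to0$.
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:cor}.
\end{IEEEproof}

\subsubsection{Continuous Coverage}
Mirror latitudes also determine how many satellites a Walker shell needs in order to have no off periods.

\begin{corollary}\label{cor:cover}
Consider one shell satisfying (A1), with footprint radius $\varphi\to0$. The smallest Walker pattern that covers the band $J$ at all times and longitudes has
\[
(1+o(1))\,\frac{8\pi^2}{\sqrt{27}}\cdot\frac{\sqrt{\sin^2\iota-\sin^2\beta_0}}{\varphi^2}
\]
satellites. The same asymptotic number suffices to keep two satellites in view at all times.
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:cor}.
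\end{IEEEproof}

\section{Numerical Values and Discussion}

Table~\ref{tab} evaluates Corollary~\ref{cor:K}. With one shell and the ideal source, the Poisson formula is asymptotically exact for the worst latitude of the best Walker pattern. With several Walker shells it is optimistic, because the shells are all mirrored at a common latitude. With dithering and a suitable pattern it is pessimistic for every $K$.

\begin{table}[t]
\centering
\caption{Asymptotically optimal worst-latitude AoI divided by $\DP$ (ideal source, sparse and equally loaded shells)}
\label{tab}
\begin{tabular}{lcccc}
\toprule
Number of shells & $1$ & $2$ & $3$ & $K\to\infty$\\
\midrule
Walker patterns & $1$ & $4/3$ & $3/2$ & $2$\\
Balanced patterns & $2/3$ & $4/5$ & $6/7$ & $1$\\
Reduction & $33\%$ & $40\%$ & $43\%$ & $50\%$\\
\bottomrule
\end{tabular}
\end{table}

The first column has a simple interpretation. Suppose that ascending passes have period $2/\lambda$ and that descending passes trail them by a fraction $\vartheta$ of this period. The AoI is then $(\vartheta^2+(1-\vartheta)^2)/\lambda$. A Walker pattern ties $\vartheta$ to the latitude, so some users have $\vartheta\approx0$ permanently and an AoI of $1/\lambda$. Under the dither, each user sees all values of $\vartheta$ over time and obtains the average $2/(3\lambda)$. The dither thus helps the worst latitudes at the expense of the best. Since $\lambda$ is proportional to $n$, a given worst-latitude target needs asymptotically one third fewer satellites.

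The scope of these results should be kept in mind. The error terms decay slowly, especially for several shells, and we make no numerical claim about a deployed constellation. Polar shells and Walker-star patterns are outside our assumptions. For the probing source we prove the two lower bounds and the one-third gain, but not that the lower bounds are attained. We also do not address collision avoidance, which a dithered design would have to check separately.

\section{Conclusion}

We have bounded the worst-latitude AoI of large sparse non-polar constellations over entire classes of patterns. Walker-delta patterns cannot improve on the Poisson value, for either the probing or the ideal source. A vanishing dither lowers the worst-latitude AoI of every Walker constellation with bounded revisit by at least one third. For the ideal source, a dithered Walker constellation is asymptotically optimal among balanced constellations on the same shells.

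It remains to find the exact optimum for the probing source and for unbalanced patterns, and to determine the size at which dithering starts to pay.

\appendices

\section{Proof of Lemma~\ref{lem:mirror}}\label{app:mirror}

\emph{Step 1: The shift curve is nondegenerate.}
Let $\mathbf w=(w_1,\dots,w_K):I\to\R^{2K}$. For each shell,
\[
u_\beta'=\frac{\cos\beta}{\sqrt{\sin^2\iota-\sin^2\beta}},\qquad \alpha_\beta'=\frac{\cos\iota}{\cos^2\beta}\,u_\beta'.
\]
With $y=\sin^2\beta$, a linear relation among the components of $\mathbf w'$ reads
\[
\sum_j\frac{a_j(1-y)+b_j\cos\iota_j}{\sqrt{\sin^2\iota_j-y}}=0
\]
on an interval. Analytic continuation around the branch point $\sin^2\iota_j$ changes the sign of the $j$th term only. So every numerator vanishes identically, and $a_j=b_j=0$ because $\cos\iota_j\ne0$.

Linearly independent analytic functions have a Wronskian that is not identically zero. Hence $\mathbf w',\dots,\mathbf w^{(2K)}$ span $\R^{2K}$ on a subinterval of $I$. Let $\chi$ be a smooth probability density supported in that subinterval. The van der Corput estimate for curves of finite type \cite[Ch.~VIII, \S3.2]{stein} states that, under this spanning condition,
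\begin{equation}\label{eq:decay}
\sigma(k)=\int e^{ik\cdot\mathbf w(\beta)}\chi(\beta)\,d\beta=O\big(|k|^{-1/(2K)}\big)
\end{equation}
for $k\in\R^{2K}\setminus\{0\}$.

\emph{Step 2: A criterion for mirroring.}
Fix a smooth probability density $\psi$ supported in the unit disc, so that $\hat\psi(0)=1$ and $\hat\psi$ decays rapidly. By Poisson summation,
\[
G_j(x)=\sum_{k\in\Lambda_j^\perp}\hat\psi(\delta k)e^{ik\cdot x}
\]
is a positive multiple of $\sum_{y\in\Lambda_j}\psi((x-y)/\delta)$. It therefore vanishes unless $\operatorname{dist}(x,\Lambda_j)\le\delta$. For a set $\mathcal A$ of shells,
\begin{equation}\label{eq:count}
\int\prod_{j\in\mathcal A}G_j(w_j(\beta))\,\chi(\beta)\,d\beta=1+\sum_{k\ne0}\sigma(k)\prod_{j\in\mathcal A}\hat\psi(\delta k_j).
\end{equation}
Here $k_j\in\Lambda_j^\perp$ for $j\in\mathcal A$, and $k_j=0$ otherwise. If the last sum has modulus below one, some $\beta^*\in I$ has $\operatorname{dist}(w_j(\beta^*),\Lambda_j)\le\delta$ for all $j\in\mathcal A$.

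\emph{Step 3: The case $K\ge2$.}
Take $\delta=\delta_\varphi=\varphi^{1+\gamma}$ and $m_\varphi=\varphi^{2\gamma-1}$. Then $m_\varphi t_0=\varphi^\gamma/(n\varphi^{2-\gamma})\to0$. Let $\mathcal A$ be the set of shells that are not collapsed. For $j\in\mathcal A$, the points of $\delta\Lambda_j^\perp$ are $\varphi^{3\gamma}$-separated, so
\[
\sum_{k\in\Lambda_j^\perp}|\hat\psi(\delta k)|\le C\varphi^{-6\gamma}.
\]
By \eqref{eq:decay}, the sum in \eqref{eq:count} is $O(\varphi^{(1-2\gamma)/(2K)-6\gamma K})$. This tends to zero, since $6\gamma K=3/(8K)<(1-2\gamma)/(2K)$.

\emph{Step 4: The case $K=1$.}
Write $m=m(\Lambda)$ and take $\delta=C_1n^{-2/3}$ with $C_1\ge\pi$. By (A3), $\delta=o(\varphi)$.

Suppose first that $m>n^{1/3}$. The dual lattice lies on parallel lines $n/m$ apart, with spacing $m$ along each line. It thus has at most $C(R^2/n+R/m)$ nonzero points of length at most $R$. Summing over dyadic $R$ and using \eqref{eq:decay}, we bound the sum in \eqref{eq:count} by
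\[
C\Big(\frac{\delta^{-3/2}}n+\frac{\delta^{-1/2}}m\Big)\le C\big(C_1^{-3/2}+C_1^{-1/2}\big).
\]
This is below one for a large constant $C_1$.

Suppose next that $C_2<m\le n^{1/3}$, and let $k$ be a shortest nonzero dual vector. The arc $w(I)$ is not contained in a line, so its width in every direction is at least some $c>0$. With $C_2=2\pi/c$, the function $k\cdot w(\beta)$ takes a value in $2\pi\Z$ at some $\beta^*\in I$. Each line on which $k\cdot x\in2\pi\Z$ carries points of $\Lambda$ at spacing $2\pi m/n$. Hence $\operatorname{dist}(w(\beta^*),\Lambda)\le\pi m/n\le\delta$.

If $m\le C_2$, the shell is collapsed with $m_\varphi=C_2$.

\section{Proof of Lemma~\ref{lem:source}}\label{app:source}

For the ideal source, (a) and (c) are immediate. For the probing source we use a coupling.

Drive two never-covered buffers with the same arrivals and attempts. Their levels stay ordered, and the difference between them never increases. The lower one probes only when the upper one does, and each probe by the upper one alone reduces the difference by one. Let $\Pi^e$ be the set of probes in $(0,t]$ when the level at time zero is $e$. Then
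\begin{equation}\label{eq:sandwich}
\Pi^e\subset\Pi^{e'},\qquad\#(\Pi^{e'}\setminus\Pi^e)\le e'-e\qquad(e\le e').
\end{equation}

(a) The true source makes no delivery in $(0,t]$ exactly when no time in $\Pi^e$ is covered, where $e$ is its level at time zero. Also, $S_t=\Pi^{e'}$ for some level $e'$. By \eqref{eq:sandwich}, the two events in (a) can differ only if a time in $\Pi^B\setminus\Pi^0$ is covered. This set has at most $B$ points and is independent of the phases. The probability in question is therefore $O(Bn\varphi^2)=o(1)$.

(b) The sets $U_j(S,a)$ increase with $a$. By the union bound, the change in $V_j$ is at most the change in $M_j$. For the probing source, the latter has mean at most $\mu t\,n_j|E_j|\,|a^2-1|\le C_L|a-1|$. For the ideal source, $M_j(S_t,a)=a^2n_j|E_j|+a\lambda_jt/2$, which gives the same bound.

(c) Adding or deleting one time changes $V_j(\cdot,1)$ and $M_j(\cdot,1)$ by at most $p=n_j|E_j|=O(n\varphi^2)$. We may therefore replace $S_t$ by $\Pi^B$, with error at most $Bp$. Each quantity is then a function $Y$ of the Poisson arrivals and attempts in $(0,t]$.

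Inserting one arrival or attempt creates at most one probe at that instant and changes the level by at most one. By \eqref{eq:sandwich}, it changes $\Pi^B$ in at most two points, and so changes $Y$ by at most $2p$. The Poincar\'e inequality for Poisson processes \cite[Theorem~18.7]{lp} bounds the variance of $Y$ by the integral, against the intensity measure, of the mean squared effect of one inserted point. Hence
\[
\operatorname{Var}Y\le4(\xi+\mu)\,t\,p^2=O(Ln\varphi^2)=o(1).
\]

(d) Use coordinates in which $\|\cdot\|_{\beta_0}$ is Euclidean and $v_j=(\omega_j,0)$. For $|y|\le1$, the point $(-\omega_js,y\varphi_j)$ lies in $U_j(S_t,1)$ exactly when $S_t$ meets the interval of length $T_j\sqrt{1-y^2}$ centered at $s$. This requires $s\in[-T_j/2,t+T_j/2]$ and has probability at most $g(T_j\sqrt{1-y^2})$. The mean Euclidean area of $U_j(S_t,1)$ is thus at most $2\varphi_j\omega_jq_j(t+T_j)$. Multiplying by $n_j/(4\pi^2d_j)$ and using \eqref{eq:rate} proves (d).

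(e) We have $V(t)=\Pr\{Z\cap(0,t]=\emptyset\}$, where $Z$ is the stationary set of times $s\in\Pi$ (all $s\in\R$ for the ideal source) at which some $z_j+X_j+sv_j$ meets $E_j$. For $\ell>0$, stationarity gives
\[
V(t)-V(t+\ell)=\Pr\{Z\cap(-\ell,0]\ne\emptyset,\ Z\cap(0,t]=\emptyset\}.
\]
This is nonnegative and nonincreasing in $t$, which proves (e).

\section{Proof of Theorem~\ref{th:dither}}\label{app:dither}

For every $K$, (A3) implies $n\varphi^{3/2}\to\infty$. Hence
\begin{equation}\label{eq:scales}
\frac{t_0}{\varepsilon}=\frac{\varepsilon^2}{\varphi}=(n\varphi^{3/2})^{-2/3}\to0 .
\end{equation}
Put $m_*=(\varepsilon t_0)^{-1/2}$, so that $m_*t_0\to0$ and $m_*\varepsilon\to\infty$.

\emph{Step 1: The dither is locally a translation.}
Fix $a<a'<1$, a latitude $\beta\in J$, a set $S\subset[0,Lt_0]$, and a shell with $m=m(\Lambda)\ge m_*$. Write $f=f_j(\cdot;S,a)$ for the function of the undithered pattern.

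The lattice $\Lambda$ has a fundamental rectangle $\mathcal F$, centered at zero, with sides $2\pi/m$ and $2\pi m/n_j$. Minkowski's theorem gives $m^2\le2n_j$, so $\mathcal F$ has diameter $O(1/m)=O(\varepsilon)$. For $z\in\T$ and $y\in\mathcal F$, set
\[
y^\pm=z+y-x^\pm+\varepsilon h(x^\pm-z).
\]

\emph{Claim.} If $f(y^\pm)=0$, then the dithered shell with phase $z+y$ has a satellite in $x^\pm+a'E$ at some time in $S$.

Indeed, there are $x\in\Lambda$ and $s\in S$ with $y^\pm+x+sv\in aE$. The vectors $y$ and $sv$, and all points of $E$, are $O(\varepsilon)$. So $x=x^\pm-z+O(\varepsilon)$ in $\T$, and
\[
\varepsilon h(x)=\varepsilon h(x^\pm-z)+O(\varepsilon^2).
\]
The dithered satellite $z+y+x+\varepsilon h(x)+sv$ is therefore within $O(\varepsilon^2)$ of $x^\pm+aE$. The claim follows from \eqref{eq:scales}.

\emph{Step 2: The two families decorrelate.}
Take $z$ and $y$ independent and uniform, so that $z+y$ is a uniform phase. By the claim and \eqref{eq:inner}, the dithered shell misses $S$ with probability at most $\E f(y^+)f(y^-)$.

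The function $f$ is $\Lambda$-periodic. Averaging over $y$ with $z$ fixed gives, by Parseval's identity,
\[
\sum_{k\in\Lambda^\perp}|\hat f(k)|^2\,e^{ik\cdot w(\beta)}\,e^{i\varepsilon k\cdot[h(x^+-z)-h(x^--z)]}.
\]
By \eqref{eq:w}, the vector in brackets is uniform on the circle of radius $2\cos\alpha_\beta$ when $z$ is uniform. This radius is bounded below on $J$. The last factor therefore has mean $J_0(2\varepsilon|k|\cos\alpha_\beta)$, where the Bessel function satisfies $|J_0(r)|\le r^{-1/2}$. Since $\hat f(0)=V_j(S,a)$ and $\sum_k|\hat f(k)|^2\le1$, the probability of missing $S$ is at most
\[
V_j(S,a)^2+C(\varepsilon m_*)^{-1/2}=V_j(S,a)^2+o(1).
\]
For a shell with $m<m_*$, the same bound is trivial, because $V_j(S,a)=1-o(1)$ by \eqref{eq:collapse}.

Now multiply over the shells and average over $S=S_t$. Lemma~\ref{lem:source}(a)--(c) gives
\[
\widetilde\Psi(\beta,t)\le V(t)^2+C_L(1-a)+o(1).
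\]
Letting $a\uparrow1$ and using \eqref{eq:supPsi} proves \eqref{eq:square}.

\emph{Step 3: Tails.}
Let shell $j$ witness bounded revisit. It covers the source in $[0,Ht_0]$ with probability one, so \eqref{eq:outer} and \eqref{eq:collapse} force $m(\Lambda_j)\ge c/t_0$. Hence $m(\Lambda_j)\ge m_*$, and the shell is not collapsed.

It is therefore mirrored at some $\beta^*\in I_\eta$. Choose $\eta$ with $a=\theta(1+2\eta)<1$, and apply \eqref{eq:twin} with footprint radius $\theta\varphi_j$. We obtain
\begin{equation}\label{eq:ascover}
f_j(z;[0,Ht_0],a)=0\qquad\text{for all }z\in\T .
\end{equation}

Fix $a'\in(a,1)$. By \eqref{eq:ascover}, for every phase and latitude, each time window of length $Ht_0$ contains an instant at which a satellite lies in $x^++a'E$. By the claim, this is also true of the dithered shell. That satellite stays in $x^++\frac{1+a'}2E\subset W(\beta)$ for a further interval of length $c\varphi$.

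The probing source probes during this interval if $N+1$ energy units arrive in its first half and an attempt occurs in its second half. This holds whatever the initial level. Given the phases, these events have probability at least some $c>0$ and are independent for disjoint intervals. Since $\varphi=O(t_0)$, both sources satisfy
\begin{equation}\label{eq:tail}
\max\big\{V(t),\Psi(\beta,t),\widetilde\Psi(\beta,t)\big\}\le Ce^{-ct/t_0}
\end{equation}
for all $t>0$ and $\beta\in J$.

Integrate \eqref{eq:supPsi} and \eqref{eq:square} over $(0,Lt_0]$, use \eqref{eq:trunc} and \eqref{eq:tail}, and let $L\to\infty$. This gives \eqref{eq:meanW} and the first inequality in \eqref{eq:meanD}.

\emph{Step 4: The factor $2/3$.}
We finish with a classical inequality for convex functions. By Lemma~\ref{lem:source}(e) and \eqref{eq:tail}, we can write $V(t)=\int(1-t/x)_+\,\rho(dx)$ for a measure $\rho$ on $(0,\infty)$ of mass $V(0+)\le1$. The Cauchy--Schwarz inequality gives $V(t)^2\le\int(1-t/x)_+^2\,\rho(dx)$. Hence
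\[
\int_0^\infty V^2dt\le\int\frac x3\,\rho(dx)=\frac23\int_0^\infty V\,dt ,
\]
which completes \eqref{eq:meanD}. In the sparse case, $\Dmax\ge ct_0$ by Theorem~\ref{th:walker}, so the error $o(t_0)$ is $o(\Dmax)$.

\section{Proof of Theorem~\ref{th:opt}}\label{app:opt}

\emph{Part (a).}
Fix $\eta$, and take $\chi$ and $\sigma$ as in \eqref{eq:decay} with $I=I_\eta$. Condition on $S_t=S$, and define $f(z)=\prod_jf_j(z_j;S,1+\eta)$ on $\T^K$. By \eqref{eq:outer}, the probability that no time in $S$ is covered, averaged over $\beta$ with density $\chi$, is at least
\begin{align*}
\mathcal R(f)&=\iint f(z)f(z-\mathbf w(\beta))\,dz\,\chi(\beta)\,d\beta\\
&=\sum_{k\in\Z^{2K}}|\hat f(k)|^2\sigma(k).
\end{align*}

Let $\Phi$ be a product Fej\'er kernel on $\T$, which is a nonnegative trigonometric polynomial of mean one. Let $\Phi_K$ be its $K$-fold tensor power. Since $\sigma(k)\to0$ as $|k|\to\infty$, we can fix the order of $\Phi$ so that $(1-\hat\Phi_K(k)^2)|\sigma(k)|\le\eta$ for all $k$. Then
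\[
\mathcal R(f)\ge\mathcal R(\Phi_K*f)-\eta .
\]

Because the patterns are balanced, $n_j^{-1}\sum_{x\in X_j}\Phi(y+x)\to1$ uniformly in $y$. We also have $f_j\ge0$ and
\[
f_j(z;S,1+\eta)\ge1-\sum_{x\in X_j}\mathbb I\{z+x\in U_j(S,1+\eta)\}.
\]
Convolving with $\Phi$ gives, uniformly in $z$ and $S$,
\[
(\Phi*f_j)(z)\ge\big(1-(1+o(1))M_j(S,1+\eta)\big)_+ .
\]
The functional $\mathcal R$ is monotone on nonnegative functions, so
\[
\mathcal R(f)\ge\prod_j\big(1-M_j(S,1+\eta)\big)_+^2-\eta-o(1).
\]
Averaging over $S_t$ and using Lemma~\ref{lem:source}(a)--(d), we obtain
\[
\int\Psi(\beta,t)\chi(\beta)\,d\beta\ge\prod_j\Big(1-\frac{\nu_jt}2\Big)_+^2-C_L\eta-o(1).
\]
Integrate over $t\le2/\nu_1$ and let $\eta\to0$. Since $\Dmax\ge\int\bar\Delta\chi\,d\beta$, this proves (a).

\emph{Rounding a lattice to a Walker pattern.}
Let $b_1,b_2\in\R^2$ be independent vectors whose lengths tend to zero. Take the real vectors $k_1^*,k_2^*$ with $k_p^*\cdot b_l=2\pi\,\mathbb I\{p=l\}$, and round them to integer vectors $k_1,k_2$. Rounding changes each of these inner products by $o(1)$.

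The lattice $\{x:k_1\cdot x,\,k_2\cdot x\in2\pi\Z\}$ contains $2\pi\Z^2$, so it is a Walker pattern. In the coordinates given by $b_1,b_2$, it has a basis that converges to the standard basis. It has $(1+o(1))\,4\pi^2/|\det(b_1,b_2)|$ satellites. It is balanced, because its fundamental cell shrinks to a point. Its dithered version is balanced too, because $\varepsilon\to0$.

\emph{Part (b).}
For shell $j$, choose $b$ orthogonal to $v_j$ with respect to $\|\cdot\|_{\beta_0}$, with $\|b\|_{\beta_0}=2\varphi_j$. Apply the rounding to
\[
b_1=b,\qquad b_2=\sqrt2\,b+\frac{2}{\lambda_j}v_j .
\]
By \eqref{eq:rate}, $|\det(b_1,b_2)|=4\varphi_j\omega_j/(d_j\lambda_j)=4\pi^2/n_j$, so the pattern has $(1+o(1))n_j$ satellites.

Now use coordinates with basis $(b,2v_j/\lambda_j)$. The pattern converges to the lattice $\mathcal L=\Z(1,0)+\Z(\sqrt2,1)$, of covolume one, and
\[
U_j((0,t],a)\supset(-a/2,a/2)\times(-\lambda_jt/2,0).
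\]
For $\tau\le1$, the $\mathcal L$-translates of $(-1/2,1/2)\times(-\tau,0)$ are disjoint. The translates of any slightly smaller rectangle stay disjoint for nearby lattices. Hence
\begin{equation}\label{eq:tri}
V_j((0,t],1)\le(1-\lambda_jt/2)_++o(1).
\end{equation}

The multiples of $\sqrt2$ are dense modulo one. So for some constant $H'$, the $\mathcal L$-translates of $(-1/4,1/4)\times(-H',0)$ cover the plane. By compactness, this open cover persists for nearby lattices. By \eqref{eq:inner}, the coverage set for footprint radius $3\varphi_j/4$ contains $x^++E_j/2$. The constellation therefore has bounded revisit, with $\theta=3/4$.

Inserting \eqref{eq:tri} into \eqref{eq:meanW} and \eqref{eq:meanD}, and using \eqref{eq:tail}, gives the upper bounds in (b). The matching lower bounds are Theorem~\ref{th:walker} and part (a).

\section{Proofs of Corollaries~\ref{cor:many} and~\ref{cor:cover}}\label{app:cor}

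\emph{Corollary~\ref{cor:many}.}
Let $A$ be the matrix with columns $b$ and $t_0v$, where $b$ is as in Appendix~\ref{app:opt}. The set $U([0,Ht_0],1)$ lies in the image under $A$ of a disc of bounded radius. By \eqref{eq:ascover}, its $\Lambda$-translates cover the plane. Hence, for each nonzero $k\in\Lambda^\perp$, the function $k\cdot x$ takes all values modulo $2\pi$ on this set. It follows that $|A^{\mathsf T}k|\ge c$.

Fix small constants $\eta,\delta>0$. Repeat Step~2 of Appendix~\ref{app:mirror} on $I_\eta$, with $\hat\psi(\delta A^{\mathsf T}k)$ in place of $\hat\psi(\delta k)$. These coefficients have absolute sum at most a constant $C_\delta$, so $0\le G\le C_\delta$. Moreover,
\[
\int G(w(\beta))\chi(\beta)\,d\beta=1+O\big(C_\delta\,m(\Lambda)^{-1/2}\big)\to1 .
\]
Thus $G(w(\beta))>0$ on a subset of $I_\eta$ whose measure is bounded away from zero.

At such a latitude, $w(\beta)$ differs from a point of $\Lambda$ by $y_1b+y_2t_0v$ with $|y_1|,|y_2|\le\delta$. Note that $y_1b\in2\delta E$. As in \eqref{eq:twin}, coverage at time $s$ then implies that a satellite lies in $x^++(1+\eta+2\delta)E$ at a time within $\delta t_0$ of $s$. By Lemma~\ref{lem:source}(b),
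\[
\Psi(\beta,t)\ge V(t+2\delta t_0)-C_L(\eta+\delta).
\]
Integrate over $t\le Lt_0$, and use \eqref{eq:meanW} and \eqref{eq:tail}. Taking $L$ large and then $\eta,\delta$ small gives $\bar\Delta(\beta)\ge\Dmax-\zeta t_0$.

\emph{Corollary~\ref{cor:cover}.}
By Kershner's theorem \cite{kershner}, a covering of the plane by equal discs has density at least $2\pi/\sqrt{27}$, and the hexagonal lattice attains this value. By a linear change of variables, the same holds for translates of an ellipse.

Take the optimal covering lattice for $(1-2\eta)E$ and round it as in Appendix~\ref{app:opt}. The resulting Walker pattern satisfies $\Lambda+(1-\eta)E=\R^2$ for small $\varphi$. By \eqref{eq:inner}, an ascending and a descending satellite are then in view at all times throughout $J$. The size $n$ of this pattern satisfies
\[
n|E|(1-2\eta)^2=2\pi/\sqrt{27}+o(1).
\]

Conversely, consider a smallest Walker pattern that covers $J$ at all times and longitudes, that is, for every phase. The construction and the union bound show that its size is of order $\varphi^{-2}$, so (A3) holds. By \eqref{eq:outer} and \eqref{eq:collapse}, the shell is not collapsed. Lemma~\ref{lem:mirror} and \eqref{eq:twin} then give $\Lambda+(1+2\eta)E=\R^2$, and so
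\[
n|E|(1+2\eta)^2\ge2\pi/\sqrt{27}.
\]
Since $|E|=\varphi^2/(4\pi d)$ and $\eta$ is arbitrary, the corollary follows.

\begin{thebibliography}{99}

\bibitem{zhao} F.~Zhao, N.~Pappas, S.~Jin, and H.~H.~Yang, ``Age of information in non-terrestrial networks with energy harvesting,'' arXiv:2608.02485, 2026.

\bibitem{walker} J.~G.~Walker, ``Circular orbit patterns providing continuous whole Earth coverage,'' Royal Aircraft Establishment, Tech. Rep. 70211, 1970.

\bibitem{lu} Y.~Lu \emph{et al.}, ``Analysis of age of information in non-terrestrial networks,'' arXiv:2310.03969, 2023.

\bibitem{gabr} B.~Gabr and M.~A.~Kishk, ``Spatial distribution of mean PAoI in LEO satellite-enabled IoT networks,'' arXiv:2610.23597, 2026.

\bibitem{cb1} C.-S.~Choi and F.~Baccelli, ``Stochastic geometry and dynamical system analysis of Walker satellite constellations,'' \emph{IEEE Trans. Veh. Technol.}, vol.~75, no.~3, pp.~5127--5132, 2026.

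\bibitem{cb2} C.-S.~Choi and F.~Baccelli, ``Dynamical system characterization of heterogeneous Walker satellite networks: An orbit-aware stochastic geometry perspective,'' arXiv:2606.29433, 2026.

\bibitem{rombouts} L.~Rombouts, J.~Famaey, and R.~Sanchez-Vital, ``LEO constellation analysis for satellite IoT: An analysis of coverage gaps and retransmissions,'' arXiv:2610.41440, 2026.

\bibitem{waft} H.~Xue, B.~Liu, and L.~Kuang, ``WAFT: A Fourier-analytic framework for steady-state performance of Walker constellations,'' arXiv:2611.29296, 2026.

\bibitem{avendano} M.~E.~Avenda\~no, J.~J.~Davis, and D.~Mortari, ``The 2-D lattice theory of Flower Constellations,'' \emph{Celest. Mech. Dyn. Astron.}, vol.~116, 2013.

\bibitem{ulybyshev} Y.~Ulybyshev, ``A general analysis method for discontinuous coverage satellite constellations,'' \emph{J. Guid. Control Dyn.}, vol.~38, no.~12, pp.~2475--2482, 2015.

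\bibitem{crisp} N.~H.~Crisp, S.~Livadiotti, and P.~C.~E.~Roberts, ``A semi-analytical method for calculating revisit time for satellite constellations with discontinuous coverage,'' arXiv:1807.02021, 2018.

\bibitem{king} J.~C.~King, ``Quantization and symmetry in periodic coverage patterns with applications to Earth observation,'' NASA technical memorandum, 1976.

\bibitem{razoumny} Y.~N.~Razoumny, ``Fundamentals of the route theory for satellite constellation design for Earth discontinuous coverage. Part~1,'' \emph{Acta Astronaut.}, vol.~128, 2016.

\bibitem{kacker} S.~Kacker and K.~Cahoy, ``Differentiable satellite constellation configuration via relaxed coverage and revisit objectives,'' arXiv:2604.19062, 2026.

\bibitem{huxley} M.~N.~Huxley, \emph{Area, Lattice Points, and Exponential Sums}. Oxford Univ. Press, 1996.

\bibitem{stein} E.~M.~Stein, \emph{Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals}. Princeton Univ. Press, 1993.

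\bibitem{ms} J.~Marklof and A.~Str\"ombergsson, ``Power-law distributions for the free path length in Lorentz gases,'' \emph{J. Stat. Phys.}, vol.~155, 2014.

\bibitem{lp} G.~Last and M.~Penrose, \emph{Lectures on the Poisson Process}. Cambridge Univ. Press, 2017.

\bibitem{kershner} R.~Kershner, ``The number of circles covering a set,'' \emph{Amer. J. Math.}, vol.~61, pp.~665--671, 1939.

\end{thebibliography}

\end{document}
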